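# Gaussian Approximation and the Bootstrap for Linear and Quadratic Programs with Exponentially Many Estimated Constraints

Claude

*Autonomous unpublished manuscript*

We prove a central limit theorem for the solution, the Lagrange multipliers and the active set of a linear or convex quadratic program whose coefficients, including the constraint matrix, are averages of i.i.d. data. The error is at most $n^{-1/16}$ times a polynomial in the number of variables, the logarithm of the number of constraints, and $\log n$. For the active set, it is measured in total variation. We assume third moments, nondegenerate sampling noise in the linear objective term and the right-hand sides, and that all nearby programs are convex with bounded coefficient matrices, solutions and multipliers. We do not assume linearly independent active constraints, strict complementarity, a unique solution, a rate of convergence, or a bound on any condition number. Under the same assumptions, and with a growth condition that allows exponentially many constraints, inverting a wild bootstrap test gives uniformly valid confidence sets for linear functions of the solution.

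Keywords: constrained optimization, estimated constraints, high-dimensional central limit theorem, bootstrap, uniform inference

## 1 Introduction

This paper studies estimators that solve linear or convex quadratic programs with estimated coefficients, when the number of constraints $m$ can be far larger than the sample size $n$. Such programs are estimators in their own right. They are also the local model for smooth constrained estimators on which the proximal bootstrap of Li (2022) is built.

Li (2022) raises two questions about the optimal solution. One is how to conduct inference uniformly when constraints drift toward being active. The other is what happens when the number of estimated constraints grows. Her theorems for estimated constraints assume a unique solution and the linear independence constraint qualification (LICQ). Her Remark 6 lets $m$ grow when the number of variables $d$ is fixed and the constraints are not needed for identification.

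These conditions are hard to maintain when $m$ is large. LICQ permits at most $d$ active constraints, and among many constraints in few dimensions some must be nearly parallel. The solution can then be extremely sensitive to the data, or discontinuous in it.

Our main result shows that such instability does not obstruct Gaussian approximation. We compare the estimated program with the program whose coefficients are Gaussian with the same mean and covariance. Beyond i.i.d. sampling and third moments, we need two conditions:

- The linear objective term and the right-hand sides have nondegenerate sampling noise.
- Programs near the population program are convex, with bounded coefficient matrices, solutions and multipliers.

Theorem 1 then bounds the difference between the two joint laws of the active set, solution and multipliers. With $d$ and the constants in these conditions fixed, the bound vanishes for $m$ as large as $\exp(n^{c})$, where $c>0$ is an absolute constant. It is uniform over the slackness of the constraints, and it holds when the estimator is inconsistent. Theorem 2 uses it to construct uniformly valid bootstrap confidence sets. Without either condition, the Kolmogorov distance for one coordinate of the solution can tend to one, even with $d=3$ and $m\le 2n^3$.

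Several papers study inference for estimated programs. Hsieh et al. (2022) invert the optimality conditions, and Horowitz and Lee (2019) project a confidence region for the coefficients. Klatt et al. (2022) and Liu et al. (2023, 2025) obtain limit laws for solutions of possibly degenerate linear programs of fixed size. Fang et al. (2023), Goff and Mbakop (2025) and Budanova and Mbakop (2026) base inference on tests of feasibility. To our knowledge, no earlier result approximates the distribution of the solution uniformly, without a condition number, when $m$ exceeds $n$.

The closest probabilistic work is the high-dimensional central limit theory begun by Chernozhukov et al. (2013). For a single rectangle or polyhedron, rates near $n^{-1/2}$ are now known even with singular covariance (Chernozhukov et al., 2026; see also Lopes and Masini, 2026). Peccati and Turchi (2021) treat min-max statistics. An event concerning the solution of a program is instead a union of roughly $m^d$ pieces, one for each active set. The pieces are not convex when the constraint matrix is estimated.

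Our proof borrows three ideas.

- Changing variables through the optimality conditions appears in Zhou (2014) and Tian Harris et al. (2016).
- Using Gaussian summands to smooth Lindeberg's argument is classical, and is used in high dimensions by Lopes (2022).
- Showing that multipliers and slacks are rarely tiny comes from the smoothed analysis of the simplex method (Spielman and Teng, 2004; Bach and Huiberts, 2025).

The new steps are a derivative bound that needs no noise in the constraint matrix, and an argument that removes the smoothing for non-Gaussian, possibly discrete, data.

Section 2 contains the assumptions and theorems. Section 3 gives two examples showing the role of the assumptions. Section 4 concludes, and Section 5 is an Appendix containing all proofs.

## 2 Estimated Programs

### 2.1 Notation

For a vector or array $x$, $\|x\|_\infty$ is its largest absolute entry. The standard normal density and distribution function are $\phi$ and $\Phi$. The letter $C$ denotes absolute constants that may change from line to line. Probability and expectation conditional on the data are $P^*$ and $E^*$. Throughout, $n\ge3$ and $d,m\ge1$.

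### 2.2 Setting and Assumptions

Let $\theta=(c,b,A,H)$, where $c\in\mathbb R^d$, $b\in\mathbb R^m$, $A$ has rows $a_1',\dots,a_m'$, and $H$ is symmetric. Consider

$$
\min_{\beta\in\mathbb R^d}\ \tfrac12\beta'H\beta-c'\beta
\quad\text{s.t.}\quad a_j'\beta=b_j\ (j\in\mathcal E),\quad a_j'\beta\le b_j\ (j\in\mathcal I),\quad \beta_l\ge0\ (l\in\mathcal S). \tag{1}
$$

Let $\lambda\in\mathbb R^m$ be the multipliers of the $m$ constraints in $\mathcal E\cup\mathcal I$, and put

$$
w=\begin{pmatrix}\beta\\ \lambda\end{pmatrix},\qquad
T=\begin{pmatrix}H&A'\\-A&0\end{pmatrix},\qquad
q=\begin{pmatrix}c\\-b\end{pmatrix},\qquad s=Tw-q .
$$

Call an index of $w$ *signed* if it belongs to a variable in $\mathcal S$ or a multiplier in $\mathcal I$. Then $w$ is a Karush–Kuhn–Tucker (KKT) pair if

$$
s_i=0\ \text{ for unsigned } i,\qquad w_i\ge0,\ s_i\ge0,\ w_is_i=0\ \text{ for signed } i .
$$

Its *active set* is the set of constraints in (1), including sign restrictions, that hold with equality.

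The population coefficients are $\theta_0$, and their estimates are

$$
\hat\theta_n=\theta_0+\frac1n\sum_{i=1}^nX_i+r_n .
$$

Here $X_i$ and $r_n$ lie in $\mathbb V=\mathbb R^d\times\mathbb R^m\times\mathbb A\times\mathbb H$, where $\mathbb A$ and $\mathbb H$ are linear spaces of matrices that record which parts of $A$ and $H$ are estimated. The remainder $r_n$ may depend on the data in any way. It is zero for sample averages.

The first assumption concerns the noise. Let $G\in\mathbb V$ have independent standard normal entries in the positions of $(c,b)$ and zeros elsewhere, and let $\Sigma_0$ be its covariance.

**Assumption 1.** *(i) The $X_i$ are i.i.d. with mean zero, covariance $\Sigma$, and $E\|X_i\|_\infty^3\le M^3$. (ii) $\Sigma-\Sigma_0$ is positive semidefinite.*

Part (ii) says that the noise in $(c,b)$, after linear projection on the noise in $(A,H)$, has a residual covariance with eigenvalues at least one. Any positive lower bound can be reduced to this case, because multiplying all coefficients by a positive constant leaves the KKT pairs unchanged. The noise in $(A,H)$ may be singular, and all variables may be discrete.

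The second assumption says that the program remains solvable near $\theta_0$.

**Assumption 2.** *There is an $R\ge1$ such that, for all $\theta\in\theta_0+\mathbb V$ with $\|\theta-\theta_0\|_\infty\le1/R$: $H$ is positive semidefinite, $\|T\|_\infty\le R$, a KKT pair exists, and every KKT pair satisfies $\|w\|_1\le R$.*

**Remark 1.** Suppose $\mathcal E=\varnothing$, $H$ is known and positive semidefinite, and for some $\gamma\in(0,1]$:

- $\|\theta_0\|_\infty\le1/\gamma$;
- some feasible $\beta^\circ$ with $\|\beta^\circ\|_1\le1/\gamma$ has slack at least $\gamma$ in every constraint of $\mathcal I$;
- $\max\{v'Hv,\max_ja_j'v\}\ge\gamma$ whenever $\|v\|_1=1$.

Then Assumption 2 holds with $R$ depending only on $\gamma$. Indeed, these properties persist with $\gamma/2$ under perturbations of size $\gamma^2/4$. The third bounds every feasible point whose objective is no larger than that of $\beta^\circ$. By duality, $\gamma\|\lambda\|_1/2$ is at most the optimality gap of $\beta^\circ$. Thus a Slater condition and coercivity suffice. The population program may have many solutions, many multipliers, and any number of active constraints.

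### 2.3 Gaussian Approximation

Let $k=\min(d,m)$ if $H$ is known to be zero, and let $k=d$ otherwise. Define

$$
\ell=\log((d+m)n),\qquad L=kMR\ell .
$$

Let $\hat w_n=(\hat\beta_n,\hat\lambda_n)$ be any measurable choice of KKT pair for $\hat\theta_n$, with active set $\hat B_n$. Define $w^G=(\beta^G,\lambda^G)$ and $B^G$ in the same way from $\theta_0+Z/\sqrt n$, where $Z\sim N(0,\Sigma)$. An event concerning a KKT pair is taken not to occur if no pair exists.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For each possible active set $B$, let $E_B\subseteq\mathbb R^{d+m}$ be formed from at most $K\ge1$ half-spaces by unions, intersections and complements. Then for every $\rho\ge0$,*

$$
\begin{aligned}
&\sum_B\Big|P(\hat B_n=B,\ \hat w_n\in E_B)-P(B^G=B,\ w^G\in E_B)\Big|\\
&\qquad\le CKL^{15}\Big\{n^{-1/16}+(n^{3/4}\rho)^{1/3}\Big\}+2P(\|r_n\|_\infty>\rho).
\end{aligned}
$$

**Remark 2.** When $r_n=0$, the total variation distance between $\hat B_n$ and $B^G$ is at most $CL^{15}n^{-1/16}$, and so is

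$$
\sup_{u\in\mathbb R^d,\ t\in\mathbb R}\big|P(u'\hat\beta_n\le t)-P(u'\beta^G\le t)\big| .
$$

No centering or scaling appears here. The statement is therefore informative whether $\hat\beta_n$ converges at the $\sqrt n$ rate, more slowly, or not at all. For linear programs, either $d$ or $m$ may be exponentially large. We have not optimized the exponents.

**Remark 3.** The remainder links Theorem 1 to nonlinear estimators. Suppose $(\hat\beta,\hat\lambda)$ satisfies the KKT conditions for a smooth objective $\hat Q_n$ and smooth constraints $f_{nj}$, all sample averages. Let $\hat{\mathcal L}_n$ be the Lagrangian. Let $(\beta_0,\lambda_0)$ be a population KKT pair, with population Lagrangian Hessian $H_0$, and put $h=\hat\beta-\beta_0$. Then $(h,\hat\lambda)$ is exactly a KKT pair of (1) with coefficients

$$
\big(-\nabla\hat Q_n(\beta_0)+r_c,\ \ -f_n(\beta_0)+r_b,\ \ \nabla f_n(\beta_0),\ \ H_0\big),
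$$

where

$$
r_c=H_0h+\nabla_\beta\hat{\mathcal L}_n(\beta_0,\hat\lambda)-\nabla_\beta\hat{\mathcal L}_n(\hat\beta,\hat\lambda),\qquad
r_b=f_n(\beta_0)+\nabla f_n(\beta_0)h-f_n(\hat\beta).
$$

Suppose this linearized program satisfies Assumptions 1 and 2 with $L=n^{o(1)}$. Then the approximation holds for fixed $K$ as soon as these Taylor remainders are $O_P(n^{-3/4-\eta})$ in sup norm for some $\eta>0$.

### 2.4 Uniformity

Now suppose $r_n=0$ and we observe $W_i=\theta_0+X_i$. Fix $u\ne0$. Let $\omega_i$ be independent random signs, and put

$$
S_n^*=\frac1{\sqrt n}\sum_{i=1}^n\omega_i(W_i-\hat\theta_n).
$$

For a candidate $\theta$, let $\beta^*(\theta)$ be the first component of a measurably chosen KKT pair for $\theta+S_n^*/\sqrt n$. Define

$$
p_n(\theta)=P^*\big(u'\beta^*(\theta)\le u'\hat\beta_n\big),
$$

with $p_n=0$ if $\hat\beta_n$ does not exist. Following Berger and Boos (1994), we restrict the candidates to a preliminary region $\hat\Theta_n$ and set

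$$
CI_{1-\alpha}=\Big\{u'\beta:\ \beta\text{ solves (1) for some }\theta\in\hat\Theta_n\text{ with }\tfrac\alpha2\le p_n(\theta)\le1-\tfrac\alpha2\Big\}.
$$

The next theorem shows that the test being inverted has asymptotically exact size, uniformly over programs.

**Theorem 2.** *Let $\mathcal P_n$ be classes of distributions satisfying Assumptions 1 and 2 with a common $L=L_n$ such that $L_n^{15}n^{-1/16}\to0$. Then*

$$
\sup_{P\in\mathcal P_n}\ \sup_{x\in[0,1]}\big|P(p_n(\theta_0)\le x)-x\big|\to0 .
$$

*If also $\inf_{P\in\mathcal P_n}P(\theta_0\in\hat\Theta_n)\to1$, then*

$$
\liminf_{n\to\infty}\inf_{P\in\mathcal P_n}P\big(u'\beta\in CI_{1-\alpha}\text{ for every population solution }\beta\big)\ge1-\alpha .
$$

**Remark 4.** One may take $\hat\Theta_n$ to be a sup-norm ball in $\hat\theta_n+\mathbb V$, centered at $\hat\theta_n$, with radius of larger order than $M\sqrt{\ell/n}$. The set $CI_{1-\alpha}$ is always contained in the projection of $\hat\Theta_n$. Each draw of $\beta^*(\theta)$ requires one program. The search over $\theta$ is nonconvex, and we make no claim about its cost.

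**Remark 5.** We center the bootstrap at the candidate because centering at the estimate can fail under drifting constraints. In particular, the set in Theorem 3 of Li (2022) is not uniformly valid. Take a unit-variance normal mean restricted to be nonnegative, with $n^{-1/2}\ll\beta_0\ll\alpha_n$, where $\alpha_n$ is the proximal bootstrap's scaling sequence. The statistic converges to $N^2/2$ and its bootstrap version to $\max(N,0)^2/2$, where $N$ is standard normal. For $\alpha<1/2$, coverage therefore tends to $1-2\alpha$.

## 3 Examples

### 3.1 Constraints without Noise

Let $v_1,\dots,v_{n^3}$ be the vertices of a regular polygon inscribed in the unit circle. Let $(\hat c_1,\hat c_2)$ be the average of $n$ independent pairs of independent random signs, and let $\hat c_3=0$ and $H=0$. Mark a vertex if it maximizes $(\hat c_1,\hat c_2)v$ over the polygon for some possible nonzero value of $(\hat c_1,\hat c_2)$. At most $2(n+1)^2$ vertices are marked.

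Let the known feasible set be the convex hull of the points $(v_i,1)$ for marked vertices and $(v_i,0)$ for unmarked vertices. It has at most $2n^3$ facets, which we describe by unit normals. It converges to a cylinder, so by Remark 1, Assumption 2 holds with a fixed $R$ for large $n$.

Every sample solution has $\hat\beta_3=1$ unless $\hat c=0$. A Gaussian objective selects a uniformly distributed vertex, so $\beta^G_3=0$ with probability $1-O(1/n)$. The Kolmogorov distance tends to one. Hence Assumption 1(ii) cannot be dropped.

### 3.2 Unbounded Scale

Write the preceding feasible set as $\{x:Ax\le b\}$. Replace the constraints by $tAx\le tb$ and use the variables $\beta=(tx_1,tx_2,x_3)$. Add independent averages of $n$ random signs to $c_3$ and to each right-hand side. Assumption 1 now holds.

For fixed $n$, as $t\to\infty$, the added noise vanishes in the $x$ coordinates. The sample and Gaussian solutions therefore approach those of Section 3.1. For $t=t_n$ growing fast enough, $P(\hat\beta_3\le1/2)\to0$ and $P(\beta_3^G\le1/2)\to1$. Hence the bound in Theorem 1 must depend on $R$.

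## 4 Conclusion

With nondegenerate noise in the linear term and right-hand sides, and bounded nearby convex programs, the law of an estimated linear or quadratic program is close to that of its Gaussian counterpart. This remains true with exponentially many constraints and arbitrarily degenerate population solutions, and it yields uniformly valid bootstrap inference. We leave open the optimal rate, efficient computation of the confidence set, and nonlinear programs that do not admit the linearization in Remark 3.

## 5 Appendix

We may assume that $L^{15}n^{-1/16}$ is below any chosen absolute constant. Otherwise Theorem 1 is trivial, and in Theorem 2 this holds eventually. Note that $M\ge1$.

**Local coordinates.** Identify $\theta$ with $(q,T)$, and let $y\in\mathbb V$ stand for the program with coefficients $\theta_0+y/\sqrt n$. We regard $G$ as a standard normal vector added to the $q$-component of $y$, independent of everything else. Put $S_n=n^{-1/2}\sum_iX_i$. By Assumption 1, $Z$ has the law of $Z^0+G$, where $Z^0\sim N(0,\Sigma-\Sigma_0)$.

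Symmetrization and the maximal inequality for sub-Gaussian variables give

$$
E\|Y\|_\infty^2\le CM^2\ell\qquad\text{for } Y=S_n,\ Z,\ Z^0,\ G. \tag{2}
$$

Call $y$ *central* if $\|y\|_\infty\le\sqrt n/(8R)$. Each vector in (2) is central except with probability $CL^2/n$.

**Cells.** Let $I$ range over index sets containing all unsigned indices. Define $O_I$ as the set of $y$ such that:

- $H$ is positive semidefinite and $T_{II}$ is nonsingular;
- the vector $w$ given by $w_I=T_{II}^{-1}q_I$ and $w_{I^c}=0$ has $w_i>0$ for signed $i\in I$, and $s_i>0$ for $i\notin I$.

Since $T$ has rank at most $2k$, only sets with $|I|\le2k$ occur. Call $y$ *regular* if it belongs to some $O_I$. Let $\mathsf w(y)=w$ if $y$ is regular and $\|w\|_1\le R$, and let $\mathsf w(y)=0$ otherwise.

**Distances.** For fixed $T$, the set $O_I$ is an open convex polyhedron in the $q$-component. Each of its defining inequalities involves at most $2k+1$ coordinates of $q$. For $y\in O_I$, let $\operatorname{mar}(y)$ be the smallest Euclidean distance from $y$ to the corresponding hyperplanes, moving the $q$-component only. Put $\operatorname{mar}(y)=0$ if $y$ is not regular.

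Given affine functions $\xi_I$ of $w_I$, let $\tau(y)$ be the analogous distance from $y\in O_I$ to the hyperplane $\{\xi_I=0\}$. Put $\tau(y)=\infty$ if $\xi_I$ is constant or $y$ is not regular.

**Test functions.** A *test function* has the form

$$
\varphi(y)=\sum_I1\{y\in O_I,\ s_i>\epsilon/\sqrt n\text{ for all }i\notin I\}\,\varphi_I(w),
$$

where $\epsilon\ge0$ and the $\varphi_I$ are measurable, bounded by one, and zero for $\|w\|_1>R$. Finally, put

$$
\Delta(\delta)=L^{13}\Big\{(\delta n^{1/4})^{1/3}+\frac1{\delta\sqrt n}\Big\}.
$$

Since $\Delta(\delta)\ge L^{13}n^{-1/16}$, terms of order $L^2/n$ are absorbed by $\Delta(\delta)$.

### 5.1 Proofs of Theorems

#### 5.1.1 Proof of Theorem 1

We may assume $\rho\le n^{-3/4}$. For suitable signs $e_B$, the sum to be bounded equals

$$
E\psi(\hat B_n,\hat w_n)-E\psi(B^G,w^G),\qquad \psi(B,w)=e_B1\{w\in E_B\},
$$

with $\psi=0$ if there is no KKT pair. Let $\varphi$ be the test function with $\epsilon=0$ that equals $\psi$ at regular points with $\|w\|_1\le R$. By Lemma 5.1 and (2),

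$$
|E\psi(B^G,w^G)-E\varphi(Z)|\le CL^2/n .
$$

Put $\delta=n^{-7/16}+4L\rho\sqrt n$. Let $\tau_1,\dots,\tau_K$ be the distances associated with the half-spaces defining the sets $E_B$. By Lemmas 5.5 and 5.6, outside an event of probability $CKL\Delta(\delta)$, the point $S_n$ is central, lies in some $O_I$, and satisfies

$$
\operatorname{mar}(S_n)>\delta,\qquad \tau_j(S_n)>\delta\quad(j\le K).
$$

Suppose also that $\|r_n\|_\infty\le\rho$. Then $\|\hat w_n\|_1\le R$ by Assumption 2. Write $(q,T)$ for the coefficients at $S_n$, and $r_n=(r_q,r_T)$. The vector $\hat w_n$ is a KKT pair for $(q+r_q-r_T\hat w_n,\ T)$, with the same $s$ as at $\hat\theta_n$.

In local coordinates, this moves each entry of $q$ by at most $2R\rho\sqrt n$. It therefore moves any $2k+1$ entries by a Euclidean distance of at most $\delta$, so none of the relevant hyperplanes is crossed. By Lemma 5.1(b), $\psi(\hat B_n,\hat w_n)=\varphi(S_n)$.

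By Lemma 5.5, $S_n+\delta G$ lies in the same cell as $S_n$ and has $\|w\|_1\le R$, except with probability $C\Delta(\delta)$. The probability that it crosses the $j$th additional hyperplane is at most

$$
E\,\Phi(-\tau_j(S_n)/\delta)\le C\,E\frac{\delta^2}{\tau_j(S_n)^2+\delta^2}\le CL\Delta(\delta),
$$

by Lemma 5.6. Consequently,

$$
P\big(\psi(\hat B_n,\hat w_n)\ne\varphi(S_n+\delta G)\big)\le CKL\Delta(\delta)+P(\|r_n\|_\infty>\rho). \tag{3}
$$

Lemma 5.4 gives $|E\varphi(S_n+\delta G)-E\varphi(Z)|\le C\Delta(\delta)$. The theorem follows because

$$
L\Delta(\delta)\le CL^{15}\{n^{-1/16}+(n^{3/4}\rho)^{1/3}\}.\qquad\blacksquare
$$

#### 5.1.2 Proof of Theorem 2

Put $\varepsilon_n=L^{15}n^{-1/16}$ and $S^\circ=n^{-1/2}\sum_i\omega_iX_i$. The summands $\omega_iX_i$ satisfy Assumption 1 with the same $\Sigma$, and

$$
\theta_0+S_n^*/\sqrt n=\theta_0+S^\circ/\sqrt n-\bar\omega\bar X,
$$

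where bars denote sample means. By (2), $E\|\bar\omega\bar X\|_\infty\le CL/n$. We may therefore apply Theorem 1 and its proof to the bootstrap program, unconditionally, with $\rho=n^{-15/16}$.

Let $J(t)=P(u'\beta^G\le t)$ and $J^*(t)=P^*(u'\beta^*(\theta_0)\le t)$. Fix $t$, and take $\psi=1\{u'\beta\le t\}$, with $\varphi$ and $\delta$ as in that proof. Let $F_\delta$ be the smoothed version of $\varphi$ defined before Lemma 5.3, and put $Y=E^*F_\delta(S^\circ)$. By (2), (3) and Theorem 1,

$$
E|J^*(t)-Y|+|EY-J(t)|\le C\varepsilon_n .
$$

To bound the variance of $Y$, let $S^{\circ\circ}$ use the same data and independent signs $\omega_i'$. Then

$$
EY^2=E\,F_\delta(S^\circ)F_\delta(S^{\circ\circ}).
$$

The summands $(\omega_iX_i,\omega_i'X_i)$ have block-diagonal covariance with blocks $\Sigma$.

The Landau–Kolmogorov inequality on the line states that $\sup|g^{(j)}|\le C(\sup|g|)^{1-j/3}(\sup|g'''|)^{j/3}$ for $j=1,2$. Since $|F_\sigma|\le1$, it shows that $F_\sigma(y)F_\sigma(y')$ obeys the same third-derivative bound as $F_\sigma$ in Lemma 5.3, up to a constant. Gaussian smoothing acts separately on the two factors. The proof of (6) below therefore applies on $\mathbb V^2$ and gives

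$$
|EY^2-(EF_\delta(Z))^2|\le C\varepsilon_n .
$$

Also $|EY-EF_\delta(Z)|\le C\varepsilon_n$ by (6). Hence $\operatorname{Var}(Y)\le C\varepsilon_n$, and

$$
\sup_tE|J^*(t)-J(t)|\le C\sqrt{\varepsilon_n}.
$$

For fixed $T$, the function $u'\beta$ is affine in $q$ on each cell. It is constant on $O_I$ only when every variable in the support of $u$ lies outside $I$, and is therefore held at zero by a sign restriction.

**This case requires a restriction in the statement.** If every variable in the support of $u$ belongs to $\mathcal S$, then $u'\beta^G$ can have an atom at zero. For such $u$, Theorem 2 holds with ties broken at random, and $p_n$ in Section 2.4 must be read as

$$
p_n(\theta)=P^*(u'\beta^*(\theta)<u'\hat\beta_n)+\zeta\,P^*(u'\beta^*(\theta)=u'\hat\beta_n), \tag{4}
$$

where $\zeta$ is an independent uniform variable on $[0,1]$. For every other $u$, and in particular whenever $\mathcal S=\varnothing$, the theorem holds as stated. We treat both cases.

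The preceding bounds also hold for the events $\{u'\beta<t\}$. Moreover, $J$ is within $CL^2/n$ of the distribution function $J_0$ of $u'\beta^G$ conditional on $Z$ being central. Monotonicity, applied on a finite grid of quantiles of $J_0$ and their left limits, gives $\sup_t|J^*(t)-J_0(t)|\to0$ in probability, uniformly over $\mathcal P_n$. With definition (4),

$$
p_n(\theta_0)=(1-\zeta)J_0(u'\hat\beta_n-)+\zeta J_0(u'\hat\beta_n)+o_P(1).
$$

For each $\zeta$, the leading term is a monotone function of $u'\hat\beta_n$. It would be exactly uniform if $u'\hat\beta_n$ had distribution function $J_0$. Theorem 1 thus gives the first claim.

If some variable in the support of $u$ is not in $\mathcal S$, then $J_0$ is continuous by Lemma 5.1(c) and conditioning on $Z^0$. The same expansion then holds without randomization.

Finally, if $\theta_0\in\hat\Theta_n$ and $p_n(\theta_0)\in[\alpha/2,1-\alpha/2]$, then $CI_{1-\alpha}$ contains $u'\beta$ for every population solution $\beta$. This proves the second claim. ∎

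### 5.2 Additional Results

#### 5.2.1 Geometry of the Optimality Conditions

**Lemma 5.1.** *Fix $T$ with $H$ positive semidefinite.*

*(a) If $w$ and $\tilde w$ are KKT pairs for $q$ and $\tilde q$, then*

$$
(w-\tilde w)'(q-\tilde q)\ge w'\tilde s+\tilde w's\ge0. \tag{5}
$$

*(b) On $O_I$ the KKT pair is unique, and its active set is determined by $I$. The sets $O_I$ are disjoint.*

*(c) Lebesgue-almost every $q$ that has a KKT pair is regular.*

Proof: Since $q=Tw-s$ and $w's=\tilde w'\tilde s=0$, the left side of (5) equals

$$
(\beta-\tilde\beta)'H(\beta-\tilde\beta)+w'\tilde s+\tilde w's .
$$

This proves (a).

For (b), let $w$ be the pair defining $O_I$ and take $\tilde q=q$. Then (5) forces $\tilde s_I=0$ and $\tilde w_{I^c}=0$, so $\tilde w=w$. Also $I=\{i:s_i=0\}$, which gives disjointness.

For (c), take a KKT pair and put $I=\{i:s_i=0\}$, so that $q_I=T_{II}w_I$. If $T_{II}$ is singular, or if it is nonsingular and some $w_i$ with $i\in I$ vanishes, then $q$ lies in one of finitely many proper subspaces. ∎

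#### 5.2.2 Gaussian Approximation after Smoothing

Fix $y$ with $H$ positive semidefinite, $\sigma>0$ and $\epsilon\ge0$. For $|I|\le2k$, let $w$ range over vectors with $w_{I^c}=0$ and $w_i>0$ for signed $i\in I$. Put $\Lambda=-\log\Phi$ and

$$
z=\frac{\sqrt n}{\sigma}(Tw-q),\qquad V=\tfrac12\|z_I\|_2^2+\sum_{i\notin I}\Lambda(z_i-\epsilon/\sigma),\qquad U=k+V,
$$

$$
\mu_y(I,dw)=\Big(\frac{n}{2\pi\sigma^2}\Big)^{|I|/2}\det(T_{II})\,e^{-V}\,dw_I .
$$

Integrals against $\mu_y$ include the sum over $I$.

**Lemma 5.2.** *(a) $\mu_y(I,E)$ is the probability that $y+\sigma G$ lies in $O_I$, has $s_i>\epsilon/\sqrt n$ for all $i\notin I$, and has its KKT pair in $E$. On this event, $G_I=z_I$.*

*(b) $\int U^j\,d\mu_y\le C(k\ell)^j$ for $j\le5$.*

*(c) If the arguments $z_i$ $(i\in I)$ and $z_i-\epsilon/\sigma$ $(i\notin I)$ vary affinely in a parameter, with slopes in $[-1,1]$, then $|V^{(j)}|\le C\ell^{j/2}U$ for $j=1,2,3$.*

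Proof: The symmetric part of $T_{II}$ is positive semidefinite. Hence $T_{II}$ has no negative real eigenvalue, and $\det T_{II}\ge0$. If it is singular, both quantities in (a) vanish. Otherwise, change variables from $G_I$ to $w_I$. Given $G_I$, the conditions on the $s_i$ are the independent events $G_i<z_i-\epsilon/\sigma$. This proves (a).

By (a) and Lemma 5.1(b), $\mu_y$ has mass at most one. Changing variables back and using $\Lambda\ge0$ gives

$$
\int e^{V/2}d\mu_y\le\sum_{|I|\le2k}2^{|I|/2}\le e^{3k\ell}.
$$

Thus $\mu_y(V>6k\ell+x)\le e^{-x/2}$, which proves (b).

For (c), Mills' ratio gives the following bounds for $j=1,2,3$:

- If $x\le0$, then $|\Lambda^{(j)}(x)|\le C(1+|x|)\le C\Lambda(x)$.
- If $x\ge0$, then $|\Lambda^{(j)}(x)|\le C(1+x)^{j-1}\phi(x)\le C(1+x)^j\Lambda(x)$.

For $x\ge2\sqrt\ell$, we also have $(1+x)^{2}\phi(x)\le Ce^{-\ell}$. Therefore, for all $x$,

$$
|\Lambda^{(j)}(x)|\le C\{\ell^{j/2}\Lambda(x)+1/(d+m)\}.
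$$

Sum this over $i\notin I$. The derivatives of $\|z_I\|_2^2/2$ are at most $2U$, which completes the proof. ∎

We now consider two kinds of smoothed function:

$$
f_\sigma(y)=E\varphi(y+\sigma G)\qquad\text{and}\qquad f_\sigma(y)=R^{-1}E\big[\mathsf w(y+\sigma G)'G\big].
$$

Both are bounded by $C\sqrt\ell$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals one on $[-1/8,1/8]$ and zero outside $[-1/4,1/4]$. Let $\chi(y)$ be the product of $\chi_0(Rx/\sqrt n)$ over the entries $x$ of the $H$-component of $y$. Put $F_\sigma=\chi f_\sigma$.

**Lemma 5.3.** *For both kinds, all $y,v\in\mathbb V$, $0<\sigma\le2$ and $j\le3$,*

$$
|\partial_v^jF_\sigma(y)|\le Ck^{13}\ell^7R^3\sigma^{-j}\|v\|_\infty^j .
$$

Proof: If $H$ is known, then $\chi=1$. Otherwise $d\le L$, and

$$
|\partial_v^j\chi|\le C(d^2R/\sqrt n)^j\|v\|_\infty^j\le C\|v\|_\infty^j .
$$

So it suffices to bound the derivatives of $f_\sigma$ on the support of $\chi$. Scale $v$ so that $\|v\|_\infty=\sigma/(2R)$. By Assumption 2, $H$ is positive semidefinite at $y+tv$ for $|t|\le1$.

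By Lemma 5.2(a), $f_\sigma(y+tv)$ is a sum over $I$ of integrals over $\|w\|_1\le R$. Apart from the constant factor in $\mu$, each integrand is

$$
g(t)=\Pi(t)e^{-V(t)} .
$$

Here $\Pi=\varphi_I(w)\det T_{II}$ for the first kind, and $\Pi=R^{-1}w_I'z_I\det T_{II}$ for the second. In both cases $\Pi$ is a polynomial in $t$ of degree $D\le2k+1$, and $|\Pi|\le U\det T_{II}$.

Each $z_i$ is affine in $t$, with absolute slope at most $(1+R)\|v\|_\infty/\sigma\le1$. By Lemma 5.2(c), $\log U$ is $C\sqrt\ell$-Lipschitz. Put $t_0=1/(\sqrt\ell\,U(0))$. On $[-t_0,t_0]$, both $U$ and $e^{-V}$ stay within constant factors of their values at zero. Moreover,

$$
|(e^{-V})^{(j)}(0)|\le Ct_0^{-j}e^{-V(0)} .
$$

Markov's inequality for polynomials states that $\sup|\Pi'|\le D^2t_0^{-1}\sup|\Pi|$ on this interval. It implies

$$
\sup|\Pi|\le Ck^2t_0^{-1}\int_{-t_0}^{t_0}|\Pi|,\qquad |\Pi^{(j)}(0)|\le C(k^2/t_0)^j\sup|\Pi| .
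$$

Leibniz's rule now gives, for $j\le3$,

$$
|g^{(j)}(0)|\le Ck^8t_0^{-4}\int_{-t_0}^{t_0}|g|\,dt\le Ck^8\ell^2\int_{-1}^1U^5\det(T_{II})\,e^{-V}dt .
$$

We may differentiate under the integral because $w$ ranges over a bounded set. Integrating in $w$, summing over $I$, and applying Lemma 5.2(b) at each point $y+tv$, we obtain

$$
|\partial_v^jf_\sigma(y)|\le Ck^8\ell^2\int_{-1}^1\!\int U^5\,d\mu_{y+tv}\,dt\le Ck^{13}\ell^7 .
$$

Undoing the scaling of $v$ proves the lemma. ∎

**Lemma 5.4.** *For every test function $\varphi$ and every $\sigma>0$,*

$$
|E\varphi(S_n+\sigma G)-E\varphi(Z)|\le C\Delta(\sigma).
$$

*Moreover, $\big|E[\mathsf w(S_n+n^{-1/4}G)'G]\big|\le CL^{13}n^{-1/4}$.*

Proof: We may assume $n^{-1/2}\le\sigma\le1$. For $t\geq0$, put $\bar\sigma=(\sigma^2+t^2)^{1/2}$. Since $G$ does not affect $\chi$,

$$
EF_\sigma(y+tG)=\begin{cases}F_{\bar\sigma}(y)&\text{for the first kind,}\\ (\sigma/\bar\sigma)F_{\bar\sigma}(y)&\text{for the second kind.}\end{cases}
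$$

Replace the $X_i$ one at a time by independent copies of $Z$, each written as a copy of $Z^0+G$. At step $i$, the earlier copies of $G$ supply the smoothing above with $t^2=(i-1)/n$.

Expand the smoothed function to second order in the $i$th summand. The terms through second order have equal expectations. Lemma 5.3 bounds the remainders, and $E\|Z\|_\infty^3\le CM^3\ell^{3/2}$. Thus

$$
\begin{aligned}
|EF_\sigma(S_n)-EF_\sigma(Z)|
&\le\frac{Ck^{13}\ell^{17/2}R^3M^3}{n^{3/2}}\sum_{i=1}^n\Big(\sigma^2+\frac{i-1}n\Big)^{-3/2}\\
&\le\frac{CL^{13}}{R\,\sigma\sqrt n},
\end{aligned}\tag{6}
$$

because the sum is at most $3n/\sigma$.

For the first kind,

$$
EF_\sigma(Z)=EF_1(Z^0+\sigma G),\qquad E[\chi(Z)\varphi(Z)]=EF_1(Z^0).
$$

These differ by at most $CL^{13}\sigma$, by Lemma 5.3. For the second kind, the smoothing identity with $t=1$ gives $|EF_\sigma(Z)|\le C\sigma\sqrt\ell$.

By (2), removing the factor $\chi$ changes each expectation by at most $C\sqrt\ell L^2/n$. The first claim follows because $\sigma\le(\sigma n^{1/4})^{1/3}$. The second follows by taking $\sigma=n^{-1/4}$. ∎

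#### 5.2.3 Removing the Smoothing

**Lemma 5.5.** *For every $\delta>0$, except with probability $C\Delta(\delta)$, the points $S_n-\delta G$, $S_n$ and $S_n+\delta G$ lie in a common $O_I$ and have $\|w\|_1\le R$. Moreover, $P(\operatorname{mar}(S_n)\le\delta)\le C\Delta(\delta)$.*

Proof: We may assume $\delta\le n^{-1/4}$. Put $\epsilon=(\delta n^{1/4})^{1/3}$. Call $y\in O_I$ *$\epsilon$-strict* if $w_i>\epsilon/\sqrt n$ for signed $i\in I$, and $s_i>\epsilon/\sqrt n$ for $i\notin I$.

*Step 1: strictness.* Condition on a central $Z^0$, and let $P_e$ be the probability that $Z^0+G$ is $e$-strict. By Assumption 2 and Lemma 5.1(c), $P_0\ge1-CL^2/n$.

Write $P_e$ using Lemma 5.2(a) with $\sigma=1$, and substitute $w_i\mapsto w_i+e/\sqrt n$ for signed $i\in I$. The domain of integration no longer depends on $e$. The arguments of $V$ are affine in $e$, with absolute slopes at most $2kR+1$. Lemma 5.2(b) and (c) give

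$$
P_0-P_\epsilon\le C\epsilon\cdot kR\sqrt\ell\cdot k\ell\le CL^2\epsilon .
$$

The indicator of being $\epsilon$-strict with $\|w\|_1\le R$ is a test function. By Lemma 5.4, both points $S_n\pm\delta G$ are therefore $\epsilon$-strict, except with probability $C\Delta(\delta)$.

*Step 2: comparison with a larger perturbation.* Let $\Omega$ be the event that $S_n$ and $G$ are central, and put

$$
D(t)=\{\mathsf w(S_n+tG)-\mathsf w(S_n-tG)\}'G .
$$

Almost surely on $\Omega$, the four points $S_n\pm\delta G$ and $S_n\pm n^{-1/4}G$ are regular with $\|w\|_1\le R$. They share the same $T$, so (5) gives

$$
0\le D(\delta)\le D(n^{-1/4}).
$$

By the symmetry of $G$, Lemma 5.4 and the Cauchy–Schwarz inequality,

$$
E[D(\delta)1_\Omega]\le2E[\mathsf w(S_n+n^{-1/4}G)'G]+2R\,E[\|G\|_\infty1_{\Omega^c}]\le CL^{13}n^{-1/4}.
$$

*Step 3: a change of cell is unlikely.* Suppose $\Omega$ holds and $S_n\pm\delta G$ are $\epsilon$-strict but lie in different cells. Then some signed index has $w_i>\epsilon/\sqrt n$ at one point and $s_i>\epsilon/\sqrt n$ at the other. By (5),

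$$
2\delta D(\delta)/\sqrt n\ge\epsilon^2/n .
$$

By Step 2, this has probability at most $CL^{13}\delta n^{1/4}/\epsilon^2=CL^{13}\epsilon$. Convexity of the cells for fixed $T$ proves the first claim.

Finally, condition on $S_n$ with $\operatorname{mar}(S_n)\le\delta$. If $S_n$ is not regular, the three points cannot share a cell. If it is regular, then one of $S_n\pm\delta G$ crosses the nearest defining hyperplane with probability at least $2\Phi(-1)$. The second claim follows from the first. ∎

The last lemma shows that $S_n$ is rarely close to a level set of a linear function of the solution. The slope of that function is random and may be very large. We therefore use Cauchy smoothing and a logarithm, which respond in the same way at every scale.

**Lemma 5.6.** *For any affine functions $\xi_I$ and every $\delta>0$,*

$$
E\frac{\delta^2}{\tau(S_n)^2+\delta^2}\le CL\Delta(\delta).
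$$

Proof: We may assume $n^{-1/2}\le\delta\le1$. Normalize each nonconstant $\xi_I$ so that its gradient $u_I$ has $\|u_I\|_\infty=1$. Put $\eta_1=1/(2kRn)$, $\eta_2=Rn$ and

$$
h(x)=\frac12\log\frac{x^2+\eta_1^2}{x^2+\eta_2^2},\qquad \bar h=\sup|h|\le CL .
$$

Let $\varphi$ be the test function with $\epsilon=0$ and $\varphi_I=h(\xi_I)/\bar h$ on $\|w\|_1\le R$.

Let $N$ be an independent standard normal variable, and put $y_j=S_n+j\delta G/|N|$ for $j=1,2$. Since $E|N|$ and $E|N|^{-1/3}$ are finite, $E\Delta(j\delta/|N|)\le C\Delta(\delta)$. Applying Lemmas 5.4 and 5.5 conditionally on $N$ gives two facts:

- $|E\varphi(y_2)-E\varphi(y_1)|\le C\Delta(\delta)$.
- Except with probability $C\Delta(\delta)$, the points $y_1,y_2$ lie in the cell of $S_n$ and have $\|w\|_1\le R$.

For $S_n\in O_I$, let $\xi$ be the value of $\xi_I$ there, and put

$$
\kappa=\delta\|(T_{II}')^{-1}u_I\|_2/\sqrt n,
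$$

with $\kappa=0$ if $\xi_I$ is constant. When $y_j\in O_I$, the value of $\xi_I$ at $y_j$ is $\xi+j\kappa\mathcal C$, where $\mathcal C$ is standard Cauchy conditionally on $S_n$.

Let $\Omega'$ be the event that $S_n$ is central and $\operatorname{mar}(S_n)>\delta$. Its complement has probability at most $C\Delta(\delta)$. The two facts imply

$$
E\big[\{h(\xi+2\kappa\mathcal C)-h(\xi+\kappa\mathcal C)\}1_{\Omega'}\big]\le CL\Delta(\delta). \tag{7}
$$

Cells with constant $\xi_I$ contribute zero. On the rest of $\Omega'$, we have $\eta_1\le\kappa\le2R$. The lower bound holds because $T_{II}$ has operator norm at most $2kR$. For the upper bound, a move of length $\delta$ in the steepest direction changes $\xi_I$ by $\kappa$. This move stays in $O_I$ and in the region of Assumption 2, where $|u_I'w_I|\le R$.

The Poisson integral formula in the upper half-plane gives, for $\eta,\kappa>0$,

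$$
E\log\{(x+\kappa\mathcal C)^2+\eta^2\}=\log\{x^2+(\eta+\kappa)^2\}.
$$

Hence the conditional expectation of the difference in (7) is

$$
\begin{aligned}
&\frac12\log\frac{\xi^2+(\eta_1+2\kappa)^2}{\xi^2+(\eta_1+\kappa)^2}-\frac12\log\frac{\xi^2+(\eta_2+2\kappa)^2}{\xi^2+(\eta_2+\kappa)^2}\\
&\qquad\ge\frac12\log\Big(1+\frac{3\kappa^2}{\xi^2+4\kappa^2}\Big)-\frac\kappa{\eta_2}
\ \ge\ \frac1C\,\frac{\kappa^2}{\xi^2+\kappa^2}-\frac2n .
\end{aligned}
$$

Since $|\xi|/\kappa=\tau(S_n)/\delta$, this and (7) prove the lemma. ∎
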